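\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\usepackage[most]{tcolorbox}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\vec{1}}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}

\begin{document}

\title{Minimizing Polarization and Disagreement\\ by Fixing the Opinions of Few Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Musco, Musco, and Tsourakakis showed that the best way to spread a budget of opinion change over a social network, so as to minimize polarization plus disagreement, can be found by convex programming. Often, however, the scarce resource is the number of people that a campaign can reach. We study the resulting discrete question:

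\begin{quotation}
\noindent In an undirected weighted network under Friedkin--Johnsen dynamics, we may fix the opinions expressed by $k$ agents. Which agents should we choose in order to minimize the sum of {\em polarization} and {\em disagreement}?
\end{quotation}

\noindent The objective is not supermodular. We nevertheless give two deterministic polynomial-time algorithms with absolute constant guarantees. The first uses at most $13k$ agents and does at least as well as the best $k$ agents. The second uses $k$ agents and comes within a (large) constant factor of the optimum. Unless $\mathrm{P}=\mathrm{NP}$, neither constant can be brought arbitrarily close to $1$. The disagreement term is essential: polarization alone is NP-hard to approximate within $n^{1-\epsilon}$ on $n$ agents, even with any constant multiple of the budget.

Both guarantees hold for every sparse least-squares problem whose Gram matrix has a diagonally dominant inverse, with no dependence on a condition number. They also give constant-factor approximations for noise-free leader selection in undirected consensus networks, and for finding the set that a random walk on an undirected graph hits fastest from stationarity.
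\end{abstract}

\section{Introduction}
\label{sec:intro}

A campaign that wants to calm a divided online community has to decide whom to approach. The most extreme users are natural candidates, and so are the best connected. Neither rule accounts for the way in which the choices interact: moderating one side of a dispute may achieve almost nothing until the other side is moderated too.

Musco, Musco, and Tsourakakis \cite{mmt} proposed to measure the outcome by the {\em polarization-disagreement index}. Their second problem asks how to change the agents' innate opinions so as to minimize this index. They bound the total amount of change, which makes the problem convex. Bounding the number of agents instead, as Matakos, Terzi, and Tsaparas \cite{mtt} did for polarization, leads to NP-hard problems. To our knowledge, no constant-factor guarantee was known in that setting for either objective.

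We use the Friedkin--Johnsen model \cite{fj} and the type of intervention studied in \cite{gtt,mtt}. Each chosen agent holds a fixed expressed opinion, which here we may select in $[0,1]$, and the other agents update as usual. For our objective this is equivalent to changing the innate opinions of the chosen agents to arbitrary real numbers. We do not treat the variant in which the new {\em innate} opinions must remain in $[0,1]$.

\spara{$\bullet$ Approximation algorithms.} There are two natural forms of the question.

\begin{tcolorbox}
\begin{problem}\label{prob:target}
Given a network, innate opinions, and a target value, what is the smallest number of agents whose expressed opinions must be fixed to bring the index down to the target?
\end{problem}
\begin{problem}\label{prob:budget}
Given a network, innate opinions, and a budget $k$, what is the smallest index $\OPT_k$ that can be reached by fixing the expressed opinions of at most $k$ agents?
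\end{problem}
\end{tcolorbox}

\begin{theorem}\label{thm:main}
For every undirected network with nonnegative weights, all innate opinions $s\in[0,1]^n$, and $1\le k<n$, one can find in deterministic polynomial time
\begin{itemize}
\item[(a)] an intervention on at most $13k$ agents whose index is at most $\OPT_k$;
\item[(b)] an intervention on $k$ agents whose index is at most $C\cdot\OPT_k$, where $C$ is an absolute constant.
\end{itemize}
\end{theorem}

\noindent Trying every $k$ in part (a) gives a $13$-approximation for Problem~\ref{prob:target}. Our proof of part (b) gives $C=10^7$, which we have not optimized. Its point is that the ratio does not depend on $n$, $k$, the weights, or the opinions.

\spara{$\bullet$ Hardness.} Constant factors are the best that one can hope for, and they are lost if disagreement is dropped from the objective.

\begin{theorem}\label{thm:hard}
Assume $\mathrm{P}\ne\mathrm{NP}$. The following hold even for unweighted (possibly disconnected) networks.
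\begin{itemize}
\item[(a)] For some $\delta>0$, no polynomial-time algorithm always finds an intervention on at most $(1+\delta)k$ agents with index at most $(1+\delta)\OPT_k$.
\item[(b)] For all fixed $\lambda\ge1$ and $\epsilon\in(0,1)$, no polynomial-time algorithm always finds an intervention on at most $\lambda k$ agents whose polarization is at most $n^{1-\epsilon}$ times the least polarization attainable with $k$ agents.
\end{itemize}
\end{theorem}

\spara{$\bullet$ Beyond opinion dynamics.} We derive Theorem~\ref{thm:main} from a result on diagonally dominant matrices (Theorem~\ref{thm:general}). That result gives the same two guarantees for leader selection, for hitting times, and for a class of sparse regression problems that may be arbitrarily ill-conditioned (Corollary~\ref{cor:apps}).

\spara{Roadmap.} Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:method} contains the algorithms and their analysis, and Section~\ref{sec:hard} the hardness proofs. Section~\ref{sec:concl} lists open questions.

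\spara{Notation.} The network is $G(V,E,w)$ with $V=[n]$, and $L$ is its Laplacian. Subscripts by sets denote subvectors and submatrices. We write $S+v$ and $S-v$ for adding and removing an element, $\one$ for the all-ones vector, and $\one_K$ for the indicator vector of $K$. Inputs are rational, and polynomial time refers to their bit length.

\section{Related Work}
\label{sec:related}

\spara{Friedkin--Johnsen dynamics.} Agent $u$ has an innate opinion $s_u$. It repeatedly replaces its expressed opinion $z_u$ by $(s_u+\sum_v w_{uv}z_v)/(1+\sum_v w_{uv})$. If the opinions $z_S$ of a set $S$ are held fixed, the others converge to the unique solution of

\begin{tcolorbox}
\vspace{-.8em}
\begin{align}\label{eq:fj}
\big((I+L)z\big)_u=s_u\quad\text{for all }u\notin S. \qquad\text{[Equilibrium]}
\end{align}
\end{tcolorbox}

\noindent Gionis, Terzi, and Tsaparas \cite{gtt} use this intervention to maximize the sum of opinions, which is a submodular function of $S$.

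\spara{Polarization.} The closest works are \cite{mmt} and \cite{mtt}. The latter sets $k$ innate or expressed opinions to zero, proves NP-hardness, and gives heuristics. Learned heuristics for the same tasks appear in \cite{pacifier}. Other work studies adversaries who increase discord \cite{chenracz,gkt}, or reduces the index by adding links \cite{zbz,wk,sszz}.

\spara{Leader selection.} Choosing $S$ to minimize $\Tr(L_{UU}^{-1})$, where $U=V\setminus S$, is known as leader selection \cite{pb,cbp}. It is also studied as subset selection for Gaussian free fields \cite{ms} and as current-flow group closeness \cite{lpsyz}. This objective is supermodular, so the greedy algorithm obtains a constant fraction of the best possible {\em decrease}. That guarantee leaves an additive error proportional to the cost of a single leader, which can be far larger than the optimum. For reaching a target value, the greedy analysis loses a logarithmic factor in the number of leaders. An approximation scheme is known for bounded treewidth \cite{ms}. We know of no earlier constant factor on general graphs for either version.

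\spara{Sparse regression.} Sparse least squares is hard in general, even if the sparsity bound is relaxed considerably \cite{fkt}. The standard guarantees for greedy and exchange algorithms depend on a submodularity ratio or a restricted condition number \cite{dk,ssz,as}. Our proof of the $13k$ bound follows the add-then-remove pattern of \cite{ssz}, with new estimates in place of the condition number. Kelner, Koehler, Meka, and Moitra \cite{kkmm} used diagonal dominance to avoid condition numbers in a different task, that of learning Gaussian graphical models.

\spara{Facility location.} Our second algorithm combines two methods familiar from $k$-median: local search \cite{arya} and reverse greedy \cite{cky}. Our notion of a proxy is inspired by the capture relation of \cite{arya}. Unlike in $k$-median, local search alone has no constant guarantee in the setting of Theorem~\ref{thm:general} (see Section~\ref{subsec:exact}).

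\section{Proposed Method}
\label{sec:method}

\subsection{The Index of an Intervention}
\label{subsec:index}

For expressed opinions $z$, the polarization is $P(z)=\min_c\|z-c\one\|^2$, where the minimum is attained at the mean opinion. The disagreement is $D(z)=z^TLz$. The index of \cite{mmt} is their sum:

\begin{tcolorbox}
\vspace{-.8em}
\begin{align}\label{eq:index}
P(z)+D(z)=\min_{c\in\mathbb{R}}\ (z-c\one)^T(I+L)(z-c\one). \qquad\text{[Index]}
\end{align}
\end{tcolorbox}

\noindent Let $\I(S)$ be its minimum over all $z\in\mathbb{R}^n$ that satisfy \eqref{eq:fj}. These $z$ are exactly the vectors $(I+L)^{-1}s'$ with $s'=s$ outside $S$. The next proposition shows that the minimum is attained with all opinions in $[0,1]$.

\begin{proposition}\label{prop:reduce}
Let $A=I+L$ and $U=V\setminus S\neq\emptyset$, and put $f_c(S)=(s-c\one)_U^TA_{UU}^{-1}(s-c\one)_U$. Then $\I(S)=\min_c f_c(S)$. This value is attained by holding every agent of $S$ at
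\[
c_S=\frac{\one^TA_{UU}^{-1}s_U}{\one^TA_{UU}^{-1}\one}\in[0,1].
\]
\end{proposition}

\begin{proof}
Fix $c$, and put $b=s-c\one$ and $x=z-c\one$. Since $A\one=\one$, condition \eqref{eq:fj} reads $(Ax)_U=b_U$. Let $x^0$ be the solution that vanishes on $S$. Every solution $x$ satisfies $(x^0)^TA(x-x^0)=0$. Hence
\begin{equation}\label{eq:primal}
\min\{x^TAx:(Ax)_U=b_U\}=(x^0)^TAx^0=b_U^TA_{UU}^{-1}b_U .
\end{equation}
Minimizing over $c$ gives $c_S$. This is an average of innate opinions, because $A_{UU}^{-1}$ is entrywise nonnegative.
\end{proof}

\spara{Agents can be complements.} Take two agents with $s=(1,0)$, joined by an edge of weight $w$, and let $c=1/2$. Fixing zero, one, or two of them gives
\[
f_c=\frac{1}{4w+2},\qquad f_c=\frac1{4w+4},\qquad f_c=0
\]
respectively. For large $w$ the first agent is almost worthless, and the second removes the entire cost. Adding many isolated agents with opinion $1/2$ produces the same effect for $\I$. So the objective is not supermodular, and our algorithms will add agents in pairs.

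\spara{A general formulation.} Call a matrix $A$ {\em dominant} if it is symmetric positive definite and $A_{uu}\ge\sum_{v\ne u}|A_{uv}|$ for every $u$. The off-diagonal entries may have either sign. Given such an $n\times n$ matrix and any matrix $b$ with $n$ rows, define

\begin{tcolorbox}
\vspace{-.8em}
\begin{align}\label{eq:f}
f(S)=\Tr\big(b_U^TA_{UU}^{-1}b_U\big),\qquad U=V\setminus S,\qquad f(V)=0 .
\end{align}
\end{tcolorbox}

\begin{theorem}\label{thm:general}
Let $A$ be dominant, let $1\le k<n$, and let $f^*=\min_{|S|=k}f(S)$. One can find in deterministic polynomial time
\begin{itemize}
\item[(a)] a set $S$ with $|S|\le13k-2$ and $f(S)\le f^*$;
\item[(b)] a set $S$ with $|S|=k$ and $f(S)\le 5\cdot10^6 f^*$.
\end{itemize}
\end{theorem}

\noindent The proof occupies Sections~\ref{subsec:tools}--\ref{subsec:exact}. We write it for a single column $b$. For several columns, the vectors that depend on $b$ become matrices. The proof is unchanged if squares of their entries are read as squared norms of rows, and quadratic forms as traces.

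\subsection{Dominant Matrices}
\label{subsec:tools}

We collect some standard facts. Let $N$ be dominant, and call $\sigma_u=N_{uu}-\sum_{v\ne u}|N_{uv}|$ the {\em excess} of row $u$. Then
\begin{equation}\label{eq:sos}
x^TNx=\sum_u\sigma_ux_u^2+\sum_{u<v}|N_{uv}|\big(x_u+\sgn(N_{uv})x_v\big)^2,
\end{equation}
and consequently
\begin{equation}\label{eq:sandwich}
\sum_u\sigma_ux_u^2\ \le\ x^TNx\ \le\ \sum_u(2N_{uu}-\sigma_u)x_u^2 .
\end{equation}
Principal submatrices of $N$ are dominant. So are its Schur complements, because eliminating an index $t$ changes the excess of row $u$ by at least $|N_{ut}|(1-\sum_{v\ne t}|N_{tv}|/N_{tt})\ge0$.

\spara{Harmonic extensions.} For $t\in T\subseteq V$, let $h_t^T$ be the vector $h$ with $h(t)=1$, $h=0$ on $T-t$, and $(Ah)_u=0$ for $u\notin T$. Then
\begin{equation}\label{eq:max}
\sum_{t\in T}|h^T_t(u)|\le1\qquad\text{for every }u\in V.
\end{equation}
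Indeed, if all excesses are positive, a vector $\sum_t\pm h_t^T$ cannot attain its largest absolute value outside $T$. The general case follows by considering $A+\epsilon I$ as $\epsilon\to0$.

\spara{Restricting to a subset.} We have $f(T)=\max\{2b^Tx-x^TAx:x_T=0\}$, so $f$ is nonincreasing. Fix $W\subseteq V$ and let $M$ be the Schur complement of $A$ onto $W$. Maximizing first over the coordinates outside $W$ gives a vector $\beta\in\mathbb{R}^W$ such that
\[
f(T)=f(W)+\max\{2\beta^Tx-x^TMx:\ x\in\mathbb{R}^W,\ x_T=0\}\qquad\text{for all }T\subseteq W .
\]
Let $Z=W\setminus T$. The restriction of $h=h_t^T$ to $W$ satisfies $(Mh)_u=0$ for $u\in Z$. We say that $h$ is {\em harmonic} at these $u$.

Put $N=M_{ZZ}$ and $z=N^{-1}\beta_Z$. On $\mathbb{R}^Z$ the function being maximized equals $z^TNz-(z-x)^TN(z-x)$. Hence $f(T)-f(W)=z^TNz$, and for $Q\subseteq Z$,
\begin{equation}\label{eq:pin}
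f(T)-f(T\cup Q)=\min\{y^TNy:\ y\in\mathbb{R}^Z,\ y_Q=z_Q\}.
\end{equation}
If $y$ attains this minimum, then $z-y$ is the maximizer for $T\cup Q$. In the other direction, for $v\in T$ the restriction of $h_v^T$ to $Z$ is $-N^{-1}M_{Zv}$. Block inversion therefore gives
\begin{equation}\label{eq:release}
f(T-v)-f(T)=\frac{(\beta_v-M_{vZ}z)^2}{M_{vv}+\sum_{u\in Z}M_{vu}h_v^T(u)} .
\end{equation}

\subsection{Adding and Removing Agents}
\label{subsec:moves}

A single agent may be worthless, but some pair always achieves a proportional share of the gain of a group. The trace identity in the proof is Foster's theorem on effective resistances \cite{foster}.

\begin{lemma}[Adding]\label{lem:add}
Let $Q\ne\emptyset$ be disjoint from $S$. There is $J\subseteq Q$ with $1\le|J|\le2$ and
\[
f(S)-f(S\cup J)\ge\frac{f(S)-f(S\cup Q)}{|Q|}.
\]
\end{lemma}

\begin{proof}
Take $W=S\cup Q$ and $T=S$ above, so that $Z=Q$. By \eqref{eq:sos} we can write $N=\sum_iq_iq_i^T$, where each $q_i$ has a support $J_i$ of size one or two. Let $y$ attain the minimum in \eqref{eq:pin} for $J_i$. By Cauchy--Schwarz,
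\[
(q_i^Tz)^2=(q_i^Ty)^2\le (q_i^TN^{-1}q_i)\big(f(S)-f(S\cup J_i)\big).
\]
The left sides sum to $z^TNz=f(S)-f(S\cup Q)$. The coefficients $q_i^TN^{-1}q_i$ sum to $\Tr(N^{-1}N)=|Q|$.
\end{proof}

For the analysis, fix a set $O$ with $|O|=k$ and $f(O)=f^*$, and let $\theta=1/16$. Call $v\notin O$ a {\em proxy} for $o\in O$ if
\[
|h^O_o(v)|\ge1-\theta\qquad\text{and}\qquad|h_v^{O-o+v}(o)|\ge1-\theta .
\]
In a network, this says that a random walk from either vertex is likely to reach the other before it is killed or reaches the rest of $O$. Each member of $O$ counts as a proxy for itself only. By \eqref{eq:max}, no vertex is a proxy for two members of $O$. Define
\[
\nu(S)=|\{o\in O:\ S\text{ contains no proxy for }o\}| .
\]
Being a proxy does not depend on $S$. Therefore {\em removing elements from $S$ never decreases $\nu(S)$}.

\spara{Comparing $S$ with $O$.} Given $S$, let $W=S\cup O$, $X=S\setminus O$, and $Y=O\setminus S$. Take $M$ and $\beta$ for this $W$, and put
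\[
d_u=M_{uu},\qquad a_{uv}=|M_{uv}|/d_u\ \ (u\ne v),\qquad N=M_{YY},\qquad z=N^{-1}\beta_Y .
\]
Then $\sum_{v\neq u} a_{uv}\le1$. Let
\[
F=f(S)-f(W)=z^TNz,\qquad F^*=f^*-f(W)=\beta_X^TM_{XX}^{-1}\beta_X .
\]
By \eqref{eq:sandwich}, $M_{XX}$ is at most twice its diagonal in the semidefinite order. Also, row $o$ of $N$ has excess at least $\sum_{v\in X}|M_{vo}|$. These two facts give
\begin{equation}\label{eq:two}
\sum_{v\in X}\frac{\beta_v^2}{d_v}\le2F^*,\qquad\qquad
\sum_{v\in X}\sum_{o\in Y}|M_{vo}|\,y_o^2\le y^TNy\quad\text{for all }y\in\mathbb{R}^Y .
\end{equation}
Let $v\in X$ and $o\in Y$. The vector $h_o^O$ is harmonic at $v$, and $h_v^{O-o+v}$ is harmonic at $o$. Both vanish on $Y-o$ and are bounded by $1$ in absolute value. Hence
\begin{equation}\label{eq:proxy}
2a_{vo}-1\le|h_o^O(v)|\le1-\sum_{u\in Y-o}a_{vu},\qquad
2a_{ov}-1\le|h_v^{O-o+v}(o)|\le1-\sum_{u\in Y-o}a_{ou}.
\end{equation}

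The next lemma finds an element that is cheap to remove in two situations: when $S$ is much larger than $O$, and when $S$ lacks many proxies.

\begin{lemma}[Removing]\label{lem:drop}
If $|S|=k+r$ with $r\ge1$, then some $v\in S$ satisfies
\[
f(S-v)-f(S)\le\frac{\big(\sqrt{F}+\sqrt{2F^*}\big)^2}{\max\{r,\ \nu(S)/64\}} .
\]
In particular, the bound holds with $f(S)$ and $f^*$ in place of $F$ and $F^*$.
\end{lemma}

\begin{proof}
Note that $|X|=|Y|+r$. For $v\in X$ and $o\in Y$ put
\[
g_{vo}=|h_v^S(o)|,\qquad p_v=1-\sum_{o\in Y}a_{vo}g_{vo}\ge0,\qquad\Psi=\sum_{v\in X}p_v .
\]
The denominator in \eqref{eq:release} for $T=S$ is at least $p_vd_v$. By Cauchy--Schwarz, $(M_{vY}z)^2\le d_v\sum_{o}|M_{vo}|z_o^2$. So the triangle inequality and \eqref{eq:two} give
\[
\sum_{v\in X}p_v\big(f(S-v)-f(S)\big)\le\sum_{v\in X}\frac{(\beta_v-M_{vY}z)^2}{d_v}\le\big(\sqrt{2F^*}+\sqrt F\big)^2 .
\]
It remains to show that $\Psi\ge r$ and $\Psi\ge\nu(S)/64$. Both are clear if $Y=\emptyset$, so assume $Y\neq\emptyset$.

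For $v\in X$, let $o(v)\in Y$ maximize $g_{vo}$, and let $\gamma_v$ be the maximum. Let $\gamma'_v$ be the largest $g_{vo}$ with $o\ne o(v)$, or $0$ if $|Y|=1$. We have $1-p_v\le\gamma_v$. By \eqref{eq:max}, we also have $\sum_v(\gamma_v+\gamma_v')\le|Y|$. Together these give
\begin{equation}\label{eq:psi}
\Psi\ge r+\sum_{v\in X}\gamma'_v ,
\end{equation}
which proves the first bound.

Now write $o=o(v)$. The definition of $p_v$ gives $1-p_v\le a_{vo}+\gamma_v'$. Since $h_v^S$ is harmonic at $o$, we also have $1-p_v\le\gamma_v\le a_{ov}+\gamma'_v$. Call $v$ {\em tight} if $p_v+\gamma'_v\le\theta/2$. A tight $v$ has $a_{vo},a_{ov}\ge1-\theta/2$, so it is a proxy for $o(v)$ by \eqref{eq:proxy}. Distinct tight vertices have distinct $o(v)$, because $a_{ov}>1/2$.

Thus at most $|Y|-\nu(S)$ vertices are tight, and at least $\nu(S)$ vertices of $X$ are not. By \eqref{eq:psi},
\[
2\Psi\ge\sum_{v\in X}(p_v+\gamma'_v)\ge\frac\theta2\,\nu(S)=\frac{\nu(S)}{32}.\qedhere
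\]
\end{proof}

\subsection{Matching the Optimum with More Agents}
\label{subsec:more}

Call $S'$ a {\em neighbor} of $S$ if $|S'|=|S|$ and $|S'\setminus S|\le2$. In particular, $S$ is its own neighbor. All values of $f$ are rational numbers of polynomial bit length. So there is a polynomially bounded $\ell$, computable from the input, such that all nonzero values of $f$, and all nonzero differences between them, have absolute value in $[2^{-\ell},2^{\ell}]$.

\begin{tcolorbox}
{\bf Algorithm 1.} If $13k-2\ge n$, return $V$. Otherwise start from any set of size $13k-2$, and move $400k\ell$ times to a neighbor with the smallest value of $f$.
\end{tcolorbox}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
Suppose that $|S|=13k-2$ and $f(S)>f^*$. Then $F>F^*\ge0$ and $Y\neq\emptyset$. Lemma~\ref{lem:add} with $Q=Y$ gives $J\subseteq Y$ with $f(S\cup J)\le f(S)-F/k$.

We now remove $|J|$ elements using Lemma~\ref{lem:drop}. If $T\subseteq W$ and $f(T)\le f(S)$, then $f(T\cup O)\ge f(W)$. So the numerator in that lemma, applied to $T$, is at most $(1+\sqrt2)^2F<5.83F$.

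If $|J|=1$, the removal costs at most $5.83F/(12k-1)\le0.53F/k$. If $|J|=2$, then $k\ge2$. The first removal costs at most $5.83F/(12k)$, which leaves the value below $f(S)$. The two removals together then cost at most
\[
5.83F\Big(\frac1{12k}+\frac1{12k-1}\Big)\le5.83\Big(\frac1{12}+\frac2{23}\Big)\frac Fk<0.995\,\frac Fk .
\]
In both cases some neighbor $S'$ has $f(S')\le f(S)-F/(200k)$. Since $F\ge f(S)-f^*$, each step shrinks a positive gap $f(S)-f^*$ by a factor of $1-1/(200k)$ or better. The value never increases. After $400k\ell$ steps the gap is less than $2^{-\ell}$, and hence at most zero.
\end{proof}

\subsection{Keeping to the Budget}
\label{subsec:exact}

\spara{Local search is not enough.} Let $A$ be the Laplacian of $K_{k,k}$ with edge weights $1/k$, plus a vanishing multiple of $I$. Let $b$ equal $1$ on one side $O$, and $\eta\in(0,1)$ on the other side $S$. Exchange a fraction $t$ of $S$ for elements of $O$. Solving a $2\times2$ system shows that, in the limit, the resulting value is
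\[
k\cdot\frac{1-t+2\eta t(1-t)+\eta^2t}{1-t+t^2}.
\]
This exceeds $f(S)=k$ for all $0<t\le\eta$, although $f(O)=\eta^2k$. So even exchanges of $\eta k$ elements can get stuck at ratio $\eta^{-2}$.

We will show that a bad local optimum must lack many proxies. By Lemma~\ref{lem:drop}, such a set can be shrunk cheaply. This suggests lowering the size one step at a time, and trying to finish by plain removals from every size along the way.

Call $S$ {\em stable} if every neighbor $S'$ has $f(S')\ge(1-\frac1{100n})f(S)$. A {\em greedy removal} deletes the element whose removal increases $f$ the least.

\begin{tcolorbox}
{\bf Algorithm 2.} Set $S_n=V$. For $j=n-1,\dots,k$:
\begin{enumerate}
\item Apply one greedy removal to $S_{j+1}$. Then move to a best neighbor until the set is stable, and call the result $S_j$.
\item Obtain $T_j$ from $S_j$ by $j-k$ greedy removals.
\end{enumerate}
Return the set $T_j$ with the smallest value of $f$.
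\end{tcolorbox}

\noindent Step 1 makes $O(n\ell)$ moves for each $j$, so the algorithm runs in polynomial time.

The first lemma says that, up to a multiple of $f^*$, the cost of a stable set is due to the members of $O$ that have no proxy in it.

\begin{lemma}[Exchanging]\label{lem:swap}
Let $S$ be stable, and let $Y_0$ be the set of members of $O$ with no proxy in $S$. Put $\Gamma_0=f(S)-f(S\cup Y_0)$. Then
\[
0.93\,f(S)\le42f^*+8\Gamma_0 .
\]
\end{lemma}

\begin{proof}
Let $Y_1=Y\setminus Y_0$. For each $o\in Y_1$ choose a proxy $\pi(o)\in S$. These proxies are distinct and lie in $X$. By \eqref{eq:proxy}, for $o\in Y_1$ and $v=\pi(o)$,
\begin{equation}\label{eq:leak}
\sum_{u\in Y-o}|M_{vu}|\le\theta d_v,\qquad\sum_{u\in Y-o}|M_{ou}|\le\theta d_o .
\end{equation}
In particular, row $o$ of $N$ has excess at least $(1-\theta)d_o$. Put $\Gamma(o)=f(S)-f(S+o)$ and $\Gamma_1=\sum_{o\in Y_1}\Gamma(o)$.

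\smallskip\noindent{\em Step 1: stability bounds $\Gamma_1$.}
Fix $o\in Y_1$ and $v=\pi(o)$, and let $h$ be the restriction of $h_o^{S+o}$ to $Y$. The minimum in \eqref{eq:pin} for $Q=\{o\}$ is attained at $z_oh$. By \eqref{eq:sandwich},
\begin{equation}\label{eq:gain}
\Gamma(o)=z_o^2\,h^TNh\ge(1-\theta)d_oz_o^2 .
\end{equation}
The maximizer for $S+o$ is $z-z_oh$. Apply \eqref{eq:release} with $T=S+o$ and $Z=Y-o$. By \eqref{eq:leak}, the denominator is at least $(1-\theta)d_v$. By \eqref{eq:leak} and Cauchy--Schwarz, the numerator is
\[
(\beta_v-M_{vZ}z_Z+z_oM_{vZ}h_Z)^2\le3\beta_v^2+3\theta d_v\sum_{u\in Y}|M_{vu}|z_u^2+3\theta d_v\,z_o^2\sum_{u\in Y}|M_{vu}|h_u^2 .
\]
The last sum is at most $h^TNh$ by \eqref{eq:two}. With $\theta=1/16$ we obtain
\[
f(S+o-v)-f(S+o)\le\frac{16}5\,\frac{\beta_v^2}{d_v}+\frac15\sum_{u\in Y}|M_{vu}|z_u^2+\frac15\Gamma(o).
\]
Sum over $o\in Y_1$. Since the proxies are distinct, \eqref{eq:two} and stability give
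\[
\frac45\Gamma_1-\frac{32}5F^*-\frac15F\ \le\ \sum_{o\in Y_1}\big(f(S)-f(S+o-\pi(o))\big)\ \le\ \frac{f(S)}{100}.
\]
That is,
\begin{equation}\label{eq:gamma1}
\Gamma_1\le8F^*+\frac F4+\frac{f(S)}{80}.
\end{equation}

\noindent{\em Step 2: $\Gamma_0$ and $\Gamma_1$ bound $F$.}
Let $y$ attain the minimum in \eqref{eq:pin} for $Q=Y_0$, so that $y^TNy=\Gamma_0$. The vector $z-y$ is supported on $Y_1$, and minimality gives $(z-y)^TNy=0$. By \eqref{eq:sandwich},
\[
F-\Gamma_0=(z-y)^TN(z-y)\le(1+\theta)\sum_{o\in Y_1}d_o(z_o-y_o)^2,
\qquad(1-\theta)\sum_{o\in Y_1}d_oy_o^2\le\Gamma_0 .
\]
Combining these with \eqref{eq:gain} yields
\[
F-\Gamma_0\le\frac{2(1+\theta)}{1-\theta}(\Gamma_1+\Gamma_0)=\frac{34}{15}(\Gamma_1+\Gamma_0).
\]
Substituting \eqref{eq:gamma1} gives $13F\le544F^*+98\Gamma_0+0.85f(S)$, and so $F\le42F^*+8\Gamma_0+0.07f(S)$. Add $f(W)$ to both sides and use $f(W)+42F^*\le42f^*$.
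\end{proof}

\begin{lemma}\label{lem:bad}
If $S$ is stable, $|S|=k+r$ with $r\ge1$, and $f(S)>200f^*$, then $\nu(S)\ge r/40$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:swap} gives $\Gamma_0\ge0.09f(S)>0$, so $\nu=\nu(S)\ge1$. By Lemma~\ref{lem:add}, adding some set $J\subseteq Y_0$ of size one or two lowers the value by at least $0.09f(S)/\nu$.

Now remove $|J|$ elements by Lemma~\ref{lem:drop}, noting that $\sqrt{2f^*}\le0.1\sqrt{f(S)}$. The first removal costs at most $1.21f(S)/(r+|J|)$. If there is a second, it starts from a value of at most $1.41f(S)$, and so costs at most $1.67f(S)/(r+1)$. We reach a neighbor of $S$ at a total removal cost of at most $3f(S)/r$. Stability implies
\[
\frac{0.09}{\nu}-\frac3r\le\frac1{100n}\le\frac{0.01}\nu ,
\]
and hence $r\le37.5\,\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
Let $\alpha=\sqrt{2f^*}$, and define the nondecreasing function $\psi(x)=(\max\{\sqrt x,\alpha\}+3\alpha)^2$. Note that $\psi(x)\ge x$. We claim that for $x\geq 0$ and $t>0$,
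\[
\psi\big(x+(\sqrt x+\alpha)^2/t\big)\le(1+1/t)\,\psi(x).
\]
This is clear if $\alpha=0$. Otherwise we may assume $x\ge\alpha^2$, by monotonicity. On that range $\psi$ is concave with derivative $(\sqrt x+3\alpha)/\sqrt x$, and $(\sqrt x+\alpha)^2\le\sqrt x(\sqrt x+3\alpha)$. The claim follows.

By Lemma~\ref{lem:drop}, a greedy removal from a set $T$ of size $k+i$, $i\ge1$, therefore multiplies $\psi(f(T))$ by at most
\begin{equation}\label{eq:factor}
1+\frac1{\max\{i,\ \nu(T)/64\}} .
\end{equation}

If $f(S_k)\le200f^*$ we are done, as $T_k=S_k$. Otherwise let $j$ be the largest index with $f(S_j)>200f^*$. Then $j<n$ and $f(S_{j+1})\le200f^*$. Moving to a best neighbor does not increase $f$, so \eqref{eq:factor} gives
\[
\psi(f(S_j))\le2\psi(200f^*)=676f^* .
\]
If $j=k$ we are again done. Otherwise put $r=j-k$ and $\tau=r/2560$. By Lemma~\ref{lem:bad}, every subset $T$ of $S_j$ has $\nu(T)/64\ge\nu(S_j)/64\ge\tau$. Hence
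\[
f(T_j)\le676f^*\prod_{i=1}^r\Big(1+\frac1{\max\{i,\tau\}}\Big)
=676f^*\Big(1+\frac1\tau\Big)^{\lfloor\tau\rfloor}\frac{r+1}{\lfloor\tau\rfloor+1}
\le676\cdot e\cdot2560\,f^* .
\]
The last constant is less than $5\cdot10^6$.
\end{proof}

\subsection{Choosing the Common Opinion}
\label{subsec:center}

Theorem~\ref{thm:general} applies to each function $f_c$, with $A=I+L$ and $b=s-c\one$. It remains to find a good value of $c$. A uniform grid can be too coarse when the weights vary widely, so we place grids around the mean opinions of tightly connected groups.

\begin{proposition}\label{prop:grid}
One can list in polynomial time a set of values $c$ such that, for every $O\ne V$, some listed $c$ satisfies $f_c(O)\le(1+n^{-2})\,\I(O)$.
\end{proposition}

\begin{proof}
Call $K\subseteq V$ a {\em cluster} if, for some threshold, it is a connected component of the graph on $V$ formed by the edges heavier than that threshold. There are fewer than $2n$ clusters, and they are easy to list. Let $\bar s_K$ be the mean of $s$ on $K$.

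Let $U=V\setminus O$. Let $x=A_{UU}^{-1}\one$, extended by zero to $V$, and let $\kappa=\one^Tx=x^TAx>0$. Put $\rho=\sqrt{\I(O)/\kappa}$. Then
\[
f_c(O)=\I(O)+\kappa(c-c_O)^2 ,
\]
so it suffices to list a point within $\rho/n$ of $c_O$.

Since $A_{UU}^{-1}$ is entrywise nonnegative and $A_{UU}\one\ge\one$, we have $0\le x\le\one$. Let $\xi=\max_ux_u$, so that $\kappa\le n\xi$. Every edge satisfies $w_{uv}(x_u-x_v)^2\le\kappa$. So $|x_u-x_v|<\xi/n$ on each edge heavier than $n^3/\xi$. Let $K$ be the cluster at this threshold that contains a maximizer of $x$. Then $x>0$ on $K$, and hence $K\subseteq U$. Moreover,
\[
\one_K^TA\one_K\le|K|\big(1+(n-1)n^3/\xi\big)\le|K|n^4/\xi .
\]
By Cauchy--Schwarz,
\[
|K|^2(\bar s_K-c_O)^2=\big(\one_K^T(s-c_O\one)\big)^2\le(\one_K^TA\one_K)\,\I(O)\le|K|\,n^5\rho^2 .
\]
Thus $|\bar s_K-c_O|\le n^3\rho$.

We have $\rho\le1$, because $\I(O)\le f_0(O)\le\kappa$. Also $\rho^2$ is a rational number of polynomial bit length. So either $\rho=0$, or $2^{-j}\le\rho<2^{1-j}$ for a polynomially bounded $j\ge0$. List all numbers $\bar s_K+i2^{-j}/n$, where $K$ is a cluster, $j$ is in this range, and $i$ is an integer with $|i|\le2n^4$. One of them is within $\rho/n$ of $c_O$.
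\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each listed $c$ we compute a set as described below. We return the set with the smallest value of $\I$, and hold its agents at the opinion given by Proposition~\ref{prop:reduce}. (If the set is $V$, any common opinion gives index zero.) Since $\I\le f_c$, it suffices to consider a listed $c$ with $\min_{|S|=k}f_c(S)\le(1+n^{-2})\OPT_k$.

For (b), Algorithm 2 gives $k$ agents with $f_c\le10^7\,\OPT_k$. For (a), Algorithm 1 gives a set $S$ of at most $13k-2$ agents with $f_c(S)\le(1+n^{-2})\OPT_k$. If $S\ne V$, add the best set of at most two further agents. By Lemma~\ref{lem:add} with $Q=V\setminus S$, this multiplies $f_c$ by at most $1-1/n$. The result is at most $\OPT_k$.
\end{proof}

\subsection{Other Consequences}
\label{subsec:apps}

\begin{corollary}\label{cor:apps}
For each problem below and each $k\ge1$, one can find in deterministic polynomial time a solution of size at most $13k$ that is at least as good as every solution of size at most $k$. One can also find a solution of size at most $k$ whose cost is within an absolute constant factor of the optimum.
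\begin{enumerate}
\item In a connected undirected weighted graph, choose $S\neq\emptyset$ to minimize $\Tr(L_{UU}^{-1})$, where $U=V\setminus S$.
\item In such a graph, choose $S\neq\emptyset$ to minimize the expected time for the random walk, started from its stationary distribution, to hit $S$.
\item Given any vector $y$ and a matrix $R$ of full column rank such that $(R^TR)^{-1}$ is diagonally dominant, choose $x$ to minimize $\|Rx-y\|^2$. Here the size of $x$ is its number of nonzero entries.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first two problems, try every vertex as one member of $S$, which settles the case $k=1$. Deleting its row and column from $L$ leaves a dominant matrix, to which we apply Theorem~\ref{thm:general} with budget $k-1$. The first problem has $b=I$. In the second, let $b$ be the vector of weighted degrees. The hitting times are $L_{UU}^{-1}b_U$, so the cost is a fixed multiple of $f(S)$.

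For the third problem, let $A=(R^TR)^{-1}$ and let $b$ be the unconstrained minimizer. Then $\|Rx-y\|^2=\|Rb-y\|^2+(b-x)^TA^{-1}(b-x)$. By \eqref{eq:primal}, applied to the vector $A^{-1}(b-x)$, the minimum of the second term over $x$ supported on $S$ is $f(S)$.
\end{proof}

\section{Hardness Results}
\label{sec:hard}

\spara{The index.} We use the fact that, for some $\epsilon_0>0$, it is NP-hard to approximate minimum vertex cover in cubic graphs within $1+\epsilon_0$ \cite{ak}. The reduction adapts the vertex cover arguments used for exact hardness of the trace objective in \cite{ms,lpsyz}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
Let $H$ be a cubic graph on $m$ vertices. Give its vertices innate opinion $1$, and add $8m^2+2m$ isolated agents with opinion $0$. Consider a set $S$ with $|S|\le2m$. Let $U'$ be the set of vertices of $H$ outside $S$. Let $B$ be the adjacency matrix of $H[U']$, and let $q$ be its number of edges. The Neumann series gives
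\[
\Phi:=\one^T(4I-B)^{-1}\one\ge|U'|/4+q/8,
\]
with equality if $q=0$. Also $\Phi\le m$. Some number $t\ge8m^2$ of isolated agents lie outside $S$, and
\[
\I(S)=\min_c\big((1-c)^2\Phi+c^2t\big)=\frac{\Phi t}{\Phi+t}\in\big[\Phi-\tfrac18,\ \Phi\big].
\]
Let $k$ be the size of a minimum vertex cover, which we may guess. Then $k\ge m/2$ and $\OPT_k\le(m-k)/4$. Suppose that $\delta\le1$, $|S|\le(1+\delta)k$, and $\I(S)\le(1+\delta)\OPT_k$. Then
\[
\frac{m-(1+\delta)k}4+\frac{q-1}8\le\frac{(1+\delta)(m-k)}4 ,
\]
so $q\le2\delta m+1\le4\delta k+1$. Adding one endpoint of each uncovered edge gives a vertex cover of size at most $(1+5\delta)k+1$. For $\delta<\epsilon_0/6$ and large $m$, this is a $(1+\epsilon_0)$-approximation.
\end{proof}

\spara{Polarization alone.} We use the following result of \cite{bglr}, in the form given in \cite{abss}. For every fixed $\lambda\ge1$, given a set system and an integer $k$, it is NP-hard to distinguish between two cases. In the first, some $k$ of the sets partition the ground set. In the second, no family of at most $\lambda k$ sets covers it.

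\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
Suppose the system has $m\ge k$ sets and $q$ elements, and let $t\ge2\lambda k$ be an integer. Create one agent for each set, and $t$ isolated agents, all with innate opinion $1/2$. For each element create $t$ {\em copies} with innate opinion $1$. Join each copy to the sets that contain its element.

In the first case, hold the $k$ sets of the partition at opinion $0$. Each copy has exactly one such neighbor, so \eqref{eq:fj} is solved by giving every other agent the opinion $1/2$. The polarization is at most $k/4$.

In the second case, consider any intervention on a set $S$ with $|S|\le\lambda k$. Let $\mu$ be the mean of its equilibrium $z$. Put $x=z-\mu\one$, $P=\|x\|^2$, and $\zeta=\sqrt{2P/t}$. At least $t/2$ isolated agents lie outside $S$, so $|\mu-1/2|\le\zeta$.

Some element belongs to no set in $S$. At least $t/2$ of its copies lie outside $S$, so one of these, say $u$, has $|x_u|\le\zeta$. Each neighbor $v$ of $u$ lies outside $S$ and has some degree $d\ge t$. Equation \eqref{eq:fj} at $v$ and Cauchy--Schwarz give
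\[
|x_v|\le\frac{|1/2-\mu|+\sqrt{dP}}{1+d}\le2\zeta .
\]
Equation \eqref{eq:fj} at $u$ now gives
\[
\frac12=\Big(\mu-\frac12\Big)+x_u+\sum_{v\sim u}(x_u-x_v)\le5m\zeta .
\]
Hence $P\ge t/(200m^2)$.

The two cases differ by a factor of at least $t/(50m^3)$, while $n\le(m+q+1)t$. Choose $t$ of polynomial size with $t^\epsilon>50m^3(m+q+1)$. Then the factor exceeds $n^{1-\epsilon}$.
\end{proof}

\section{Conclusion}
\label{sec:concl}

When the expressed opinions of a few agents can be fixed, both the least attainable polarization-disagreement index and the number of agents needed to reach a target can be approximated within absolute constants, on every undirected network. Unless $\mathrm{P}=\mathrm{NP}$, neither is possible for polarization alone. So the sum that gave Musco, Musco, and Tsourakakis a convex problem over graphs is also well behaved when the choice is discrete.

Several questions remain. What are the best constants in Theorem~\ref{thm:main}? The gap in part (b) is especially wide. Our algorithms search through all exchanges of two agents, and we have not tested them on data. Can the same guarantees be obtained in nearly linear time? Finally, is there a constant-factor approximation when only innate opinions may be changed, and they must stay in $[0,1]$?

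\end{document}
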